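\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\allowdisplaybreaks

\begin{document}

\title[Detection limits with unknown principal components]
{Detection limits for varying means of Gaussian functional data
with unknown principal components}
\author{Claude}
\date{Autonomous unpublished manuscript}

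\begin{abstract}
Tests for the constancy of a mean function are commonly based on projections
on estimated functional principal components. We study what can be detected
with any number of such projections, and more generally by any test that uses
only the inner products of the centered curves. For $N$ independent Gaussian
curves with a common covariance operator, the answer is governed by one
explicit sum $J(\nu)$, computed from the eigenvalues and from the scatter of
the means.

If $J(KN)/N$ is small, no such test has power appreciably above its size,
whatever the pattern of the means. If $J(N/K)/N$ is large and the centered
means span at most $N/K$ dimensions, then a quadratic form in the empirical
scores, with weights tailored to the eigenvalues and to the alternative, has
small errors of both kinds. The constant $K$ depends only on the error
probabilities. No logarithmic factor is lost, and nothing is assumed about the
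decay or the spacing of the eigenvalues. The main tool is a delocalization
inequality for empirical scores which holds for every Gaussian covariance.
We apply the results to change--point and many--sample problems.
\end{abstract}

\maketitle

\section{\bf Introduction}\label{s:intro}

Much of the inference for functional data starts by projecting the curves on
the first $d$ empirical functional principal components (FPC's). Fremdt,
Horv\'ath, Kokoszka and Steinebach (2014) showed that tests for the mean have
simple null limits if $d$ increases slowly with the sample size. Their aim was
to use more of the infinite--dimensional information in the data. This leads to
the question of how much of that information can be reached at all. We first
outline our answer and then relate it to earlier work.

Let $X_1,\ldots,X_N$ be independent Gaussian curves with means
$\mu_1,\ldots,\mu_N$ and a common covariance operator with eigenvalues
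$\lambda_j$ and eigenfunctions $v_j$. If the $v_j$ are known, the difficulty of
detecting a given departure from a constant mean is measured by its
Cameron--Martin norm. This norm is infinite for a rough departure, however
small, so it says little about procedures which must learn the $v_j$ from the
sample. We find its replacement. Define $r_j=r_j(\nu)>0$ by
\begin{equation}\label{e:r}
\sum_k\frac{\lambda_k^2}{(\lambda_k-\lambda_j)^2+r_j^2}=\nu,
\end{equation}
and put
\begin{equation}\label{e:J}
J(\nu)=\sum_{j,k}\frac{\Delta_{jk}^2}{(\lambda_j-\lambda_k)^2+r_j^2+r_k^2},
\qquad
\Delta_{jk}=\sum_{i=1}^N\la\mu_i-\bar\mu,v_j\ra\la\mu_i-\bar\mu,v_k\ra,
\end{equation}
where $\bar\mu$ is the average of the $\mu_i$. We show that no test based on
the inner products of the centered curves can succeed if $J(KN)/N$ is small.
Conversely, if $J(N/K)/N$ is large and the matrix $\Delta$ has rank at most
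$N/K$, then a weighted statistic of the empirical scores succeeds. Here $K$
depends only on the error probabilities. The weights depend on the eigenvalues
and on the alternative, so this is a description of the power envelope and not
an adaptive procedure.

Both bounds refer to the given covariance and the given means, not to the worst
member of a class. They cover multiple changes, trends, seasonal patterns and
comparisons of many samples, with constants that do not depend on the number of
regimes. For instance, suppose the errors are Brownian motions. Then a single
change in the interior of the sample, by a step function of height $\rho$, has
the detection threshold $\rho\asymp N^{-3/4}$. For a design with $2q$ groups
and steps at $q$ equally spaced points, the threshold is
$N^{-3/4}\min(q,N^{1/2})^{1/4}$.

Berkes et al.\ (2009) studied change--point tests with a fixed $d$. Fremdt et
al.\ (2014) let $d\to\infty$ under conditions on the eigenvalues and their
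gaps. They do not require normality, which we do. Aue et al.\ (2018) avoid
dimension reduction, and Kirch et al.\ (2026) and Zhao and Feng (2026) use
ridge weights. The optimality results closest to ours concern a single mean
difference, and they are of two kinds. Blanchard and Fermanian (2021) and
Hagrass et al.\ (2024) obtain minimax rates over classes of alternatives. Li et
al.\ (2020) and Robinson and Latimer (2025) optimize within families of
regularized Hotelling statistics when the dimension is proportional to $N$, and
Wang (2027) finds the maximin power of tests based on one quadratic form in a
spiked model. These results do not identify the detection limit for an
individual spectrum and a general sequence of means.

Section~\ref{s:del} contains the framework and an inequality which limits how
well empirical scores can align with population scores. The detection theorems
are stated in Section~\ref{s:det} and applied to the many--sample problem in
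Section~\ref{s:many}. The proofs are given in the appendices.

\section{\bf Delocalization of the empirical scores}\label{s:del}

The observations
\[
X_i=\mu_i+Z_i,\qquad 1\le i\le N,
\]
take values in a separable Hilbert space, for example $L^2[0,1]$. Its dimension
$p$ may be finite or infinite. We make one assumption.

\begin{assumption}\label{a:1}
$Z_1,\ldots,Z_N$ are independent centered Gaussian elements with a common
covariance operator. Its eigenvalues satisfy
$\lambda_1\ge\lambda_2\ge\cdots>0$, and its eigenfunctions $v_1,v_2,\ldots$
form an orthonormal basis.
\end{assumption}

The left side of \eqref{e:r} decreases from $\infty$ to $0$ as $r_j$ grows.
Hence $r_j(\nu)$ is well defined for $\nu>0$ and decreases in $\nu$. It can be
thought of as the resolution with which $\nu$ curves reveal the spectrum near
$\lambda_j$. For a well separated cluster of $m$ equal eigenvalues it is about
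$\lambda_j(m/\nu)^{1/2}$. Equation \eqref{e:r} is the sample covariance
analogue of an equation of Biane (1997), see also Silverstein and Choi (1995).

Let
\[
g_j=\lambda_j^{-1/2}\bigl(\la Z_1,v_j\ra,\ldots,\la Z_N,v_j\ra\bigr)^T
\]
be the vector of standardized scores on the $j$th population FPC. Let
$\psi_1,\ldots,\psi_N$ be orthonormal eigenvectors of the matrix
$(\la Z_i,Z_{i'}\ra)$. Those with positive eigenvalues are the normalized score
vectors of the empirical FPC's of the errors. Put $\chi_{ij}=\psi_i^Tg_j$. Thus
$N^{-1/2}\chi_{ij}$ is essentially the sample correlation between the $i$th
empirical score and the $j$th population score.

\begin{theorem}\label{t:del}
There are absolute constants $C$ and $K_0$ such that, under
Assumption~\ref{a:1}, for all $j,k$ and all $\nu\ge K_0N$,
\[
E\sum_{i=1}^N\chi_{ij}^2\chi_{ik}^2\le
CN\left(1+\frac{\lambda_j\lambda_k}
{(\lambda_j-\lambda_k)^2+r_j^2(\nu)+r_k^2(\nu)}\right).
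\]
\end{theorem}

The ratio $\lambda_j\lambda_k/(\lambda_j-\lambda_k)^2$ is familiar from the
perturbation expansions of Anderson (1963) and Dauxois et al.\ (1982). Jirak
and Wahl (2023) extend such expansions to growing indices under a relative gap
condition. Theorem~\ref{t:del} remains informative when there are no gaps.
Since $\sum_i\chi_{ij}^2=|g_j|^2\approx N$, the case $j=k$ says that the $j$th
population score is spread over at least of the order
$N\min(1,r_j^2/\lambda_j^2)$ empirical components.

Overlap profiles of a related shape were found by Ledoit and P\'ech\'e (2011)
and, for deformed Wigner matrices, by Benigni (2020). Delocalization also
follows from the local laws of Knowles and Yin (2017) and Ma and Misiakiewicz
(2026). These allow non--Gaussian data, but they require regularity of the
spectrum and lose factors $N^\epsilon$. Our application needs all spectra and
absolute constants.

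\section{\bf Detection of changes in the mean}\label{s:det}

We test
\[
H_0:\ \mu_1=\mu_2=\cdots=\mu_N
\]
against a given sequence of means. A possibly randomized test is called
\emph{invariant} if it depends on the data only through the inner products
$\la X_i-\bar X_N,X_{i'}-\bar X_N\ra$, $1\le i,i'\le N$, where $\bar X_N$ is
the sample mean. The tests of Fremdt et al.\ (2014) are invariant for every
$d$, also if $d$ is chosen from the eigenvalues or the scores. So are fully
functional and ridge regularized tests, and tests based on pairwise distances.
A test which uses a prescribed basis is in general not invariant.

The function $J$ in \eqref{e:J} is nondecreasing. Our first result holds for
arbitrary means.

\begin{theorem}\label{t:low}
There is an absolute constant $K$ such that, under Assumption~\ref{a:1}, every
invariant test $\varphi$ satisfies
\[
E_\mu\varphi-E_0\varphi\le K\bigl(J(KN)/N\bigr)^{1/8}.
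\]
Here $E_\mu$ refers to the means $\mu_1,\ldots,\mu_N$, and $E_0$ to a constant
mean and the same covariance operator.
\end{theorem}

We have not tried to optimize the exponent $1/8$. The test may depend on all
the $\lambda_j$ and all the numbers $\la\mu_i,v_j\ra$.

To state the converse, let $q$ be the dimension of the span of the
$\mu_i-\bar\mu$. Form $N-1$ orthonormal contrasts of the curves, so that all
but the first $q$ have mean zero. Denote the first $q$ by $Y$. Set aside
$L=\lceil1/\alpha\rceil$ further groups $Y_1,\ldots,Y_L$ of $q$ contrasts each.
From the remaining contrasts compute empirical eigenvalues $\hat\lambda_l$ and
a complete system of eigenfunctions $\hat v_l$. Let $\hat\eta_l(Y)\in R^q$ be
the scores of $Y$ on $\hat v_l$. For a deterministic function $W$ with values
in the symmetric $q\times q$ matrices, put
\begin{equation}\label{e:Q}
\cQ(Y)=\sum_l\hat\eta_l(Y)^TW(\hat\lambda_l)\hat\eta_l(Y),
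\qquad\text{and reject if}\quad \cQ(Y)>\max_{m\le L}\cQ(Y_m).
\end{equation}
Under $H_0$ the groups are exchangeable, so the size is at most $\alpha$ for
every covariance operator. Wang (2027) uses the same calibration for $q=1$.

\begin{theorem}\label{t:up}
For each $0<\alpha<1/2$ there is a constant $K=K(\alpha)$ with the following
property. If Assumption~\ref{a:1} holds,
\[
q\le N/K\qquad\text{and}\qquad J(N/K)\ge KN,
\]
then there is a weight function $W$ for which the invariant test \eqref{e:Q}
has power at least $1-\alpha$. The contrasts and $W$ depend only on $\alpha$,
the $\lambda_j$ and the numbers $\la\mu_i-\bar\mu,v_j\ra$.
\end{theorem}

The weights are constructed explicitly in Appendix~\ref{s:p-det}.

For a single change in the interior of the sample, the time of the change need
not be known. Let $J_\delta$ be the sum \eqref{e:J} with
$\Delta_{jk}=\la\delta,v_j\ra\la\delta,v_k\ra$.

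\begin{corollary}\label{c:cp}
Let Assumption~\ref{a:1} hold, and let the mean change by $\delta$ at a time
$k^*\in[\theta N,(1-\theta)N]$, where $\theta>0$. The power of an invariant
test exceeds its size by at most $K(NJ_\delta(KN))^{1/8}$, with an absolute
$K$. There is also $K'=K'(\alpha,\theta)$ such that, if $N\ge K'$ and
$NJ_\delta(N/K')\ge K'$, then an invariant test which does not depend on $k^*$
has level $\alpha$ and power at least $1-\alpha$.
\end{corollary}

In the examples the means are proportional to a number $\rho>0$. We call
$\rho_N$ the \emph{threshold} if all invariant tests are asymptotically
powerless when $\rho/\rho_N\to0$, while both error probabilities can be made
arbitrarily small when $\rho/\rho_N\to\infty$.

\begin{example}\label{x:1}
Let $\lambda_j\asymp j^{-a}$ and $\lambda_j-\lambda_{j+1}\asymp j^{-a-1}$ with
$a>1$. Cut $\{1,\ldots,N\}$ into consecutive segments $S$, the one starting at
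$j$ having length of the order $\lceil j^2/N\rceil$. Then, for $\nu\asymp N$,
\begin{equation}\label{e:seg}
\frac{J(\nu)}N\asymp
\sum_S\frac1{|S|}\sum_{j,k\in S}\frac{\Delta_{jk}^2}{\lambda_j\lambda_k}
+N^{2a-1}\sum_{j,k>N}\Delta_{jk}^2 .
\end{equation}
If in Corollary~\ref{c:cp} we have $\la\delta,v_j\ra^2\asymp\rho^2j^{-b}$ with
$b>1$, the threshold is
\[
\rho_N=N^{-1/2}\Bigl(\sum_{j\le N}j^{2(a-b)}\Bigr)^{-1/4}.
\]
\end{example}

Formula \eqref{e:seg} shows three regimes. The first $N^{1/2}$ components can
be used individually. Those between $N^{1/2}$ and $N$ can be used only in
groups of about $j^2/N$. All later components act as a single group, without
standardization.

If $b>a+1/2$, the threshold is $N^{-1/2}$, and increasing the number of
projections cannot improve the rate. If $b<a+1/2$, it is smaller by a power of
$N$. For Brownian errors and $\delta=\rho1_{[1/2,1]}$ we have $a=b=2$ and
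$\rho_N=N^{-3/4}$. The chi--square statistic on the first $d$ population FPC's
needs $\rho$ of the order $N^{-1/2}d^{-1/4}$ in this case. Thus $N$ curves are
worth of the order $N$ known projections, and no more.

\section{\bf Many--sample problem}\label{s:many}

Suppose that $k\ge2$ populations have a common covariance operator and means
$\mu^{(1)},\ldots,\mu^{(k)}$, not all equal. We draw $N/k$ curves from each.
Then $\Delta=N\Delta^0$, where $\Delta^0$ does not depend on $N$. Let $J_0$ be
the sum \eqref{e:J} with $\Delta^0$ in place of $\Delta$. Let $N^*$ be the
smallest total sample size at which some invariant test has level $0.05$ and
power at least $0.95$.

\begin{theorem}\label{t:many}
Under Assumption~\ref{a:1},
\[
N^*\asymp k+\inf\{\nu>0:\ \nu J_0(\nu)\ge1\},
\]
and the implied constants are absolute.
\end{theorem}

For two samples with identity covariance in $R^p$ and mean difference $\delta$,
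this gives $N^*\asymp1+p^{1/2}/\|\delta\|^2$, the rate of the test of Bai and
Saranadasa (1996). In functional models the dependence on the number of samples
can have a transition.

\begin{example}\label{x:2}
Let the $Z_i$ be Brownian motions on $[0,1]$. Consider $2q$ samples of equal
size, $q=o(N)$, with the means
\[
\pm\rho1_{[(s-1/2)/q,\,1]},\qquad s=1,\ldots,q.
\]
The threshold is $\rho_N=N^{-3/4}\min(q,N^{1/2})^{1/4}$.
\end{example}

The factor $q^{1/4}$ is the usual price of $q$ degrees of freedom. It stops
growing at $q=N^{1/2}$. Beyond that point the individually resolved components
carry a fixed fraction of the information.

\appendix

\section{\bf Proof of Theorem~\ref{t:del}}\label{s:p-del}

In all proofs $C$ and $c$ are positive absolute constants, unless stated
otherwise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the
operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a random vector or
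matrix, $\|\cdot\|_m$ is the $L^m$ norm of its Euclidean or Frobenius norm.

We write $n$ for the sample size. The $g_k$ are independent standard normal
vectors in $R^n$, and $G=\sum_k\lambda_kg_kg_k^T$ has eigenvalues $\ell_i$ and
eigenvectors $\psi_i$. For $\eta=\im\zeta>0$ put
\[
R=(G-\zeta)^{-1},\qquad t=\tr R,\qquad a_k=g_k^TRg_k,\qquad u_k=1/\lambda_k.
\]
Let $R_k$ and $t_k$ be defined in the same way with the $k$th term of $G$
removed. Let $s_k=g_k^TR_kg_k$, and let $E_k$ denote integration over $g_k$.
From $R=R_k-R_kg_kg_k^TR_k/(s_k+u_k)$ we get
\begin{equation}\label{e:loo}
|t-t_k|\le\frac1\eta,\qquad
\eta|Rg_k|^2=\im a_k=\frac{u_k^2\im s_k}{|s_k+u_k|^2}.
\end{equation}
Also $\sum_k\lambda_ka_k=n+\zeta t$. Differentiation with respect to $g_k$
gives
\begin{equation}\label{e:diff}
\operatorname{div}_k(Rg_k)=t-\lambda_kta_k-\lambda_kg_k^TR^2g_k,\qquad
\nabla_kt=-2\lambda_kR^2g_k.
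\end{equation}

In the rest of this appendix $\zeta=x+\ii$ and $\EE=E\int_{-\infty}^\infty dx$.
For $u>0$,
\begin{equation}\label{e:mass}
\EE\im t=\EE\im a_k=\pi n,\qquad
\EE\frac{\im t}{|t+u|^2}=\frac{\pi n}{u^2},
\end{equation}
and the same holds with a term of $G$ removed. The last identity holds because
$1/u-1/(t+u)$ maps the upper half plane into itself and behaves like
$-n/(u^2\zeta)$ at infinity.

\begin{lemma}\label{l:neg}
If $m\ge1$ and $|t_k+u_k|>2m$, then
\[
E_k|s_k+u_k|^{-m}\le(|t_k+u_k|-2m)^{-m}.
\]
\end{lemma}

\begin{proof}
Let $f=|s_k+u_k|^{-1}$. All its moments are finite, since
$|s_k|^2\le|g_k|^2\im s_k$. Gaussian integration by parts and
$|R_kg_k|^2=\im s_k\le1/f$ give
\[
|E_k(s_k-t_k)f^m|\le2mE_k|R_kg_k|^2f^{m+1}\le2mE_kf^m .
\]
Hence $(|t_k+u_k|-2m)E_kf^m\le E_kf^{m-1}\le(E_kf^m)^{1-1/m}$.
\end{proof}

\begin{lemma}\label{l:dev}
For $\varrho\ge64$ and all $j,l$,
\[
\EE\bigl[\im a_l;\ |s_j+u_j|\le\varrho,\ |t+u_j|\ge3\varrho\bigr]
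\le Cne^{-c\varrho}.
\]
\end{lemma}

\begin{proof}
On the event in question, $|t_j+u_j|\ge2\varrho$. Condition on $g_k$, $k\ne j$,
and suppose that this inequality holds. Lemma~\ref{l:neg} with $m=\varrho/8$
shows that $|s_j+u_j|\le\varrho$ has conditional probability at most
$(4/7)^{\varrho/8}$. With $m=8$ it shows that the conditional $L^8$ norm of
$(s_j+u_j)^{-1}$ is at most $2/|t_j+u_j|$.

Let $l=j$. The conditional $L^4$ norm of $\im s_j$ is at most $C\im t_j$. By
\eqref{e:loo} and H\"older's inequality, the conditional expectation of the
integrand is at most $Ce^{-c\varrho}u_j^2\im t_j/|t_j+u_j|^2$.

If $l\ne j$, then
\[
\im a_l\le|R_jg_l|^2+|g_j^TR_jg_l|^2/|s_j+u_j|,
\]
and the conditional expectation is at most $Ce^{-c\varrho}|R_jg_l|^2$. In both
cases \eqref{e:mass} completes the proof.
\end{proof}

The next lemma is the key step. It shows that $t$ avoids the places where the
points $-u_k$ are dense. The exponential weight in the proof is modeled on
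Agmon's method for Schr\"odinger operators.

\begin{lemma}\label{l:forb}
There is an absolute constant $K_1$ such that if $\varrho\ge64$,
$u\ge16\varrho$ and
\[
V=\sum_k\frac{u^2}{(|u-u_k|+16\varrho)^2}\ge K_1n,
\]
then $\EE[\im t;\ |t+u|\le3\varrho]\le Cn(\varrho/u)^2e^{-\varrho}$.
\end{lemma}

\begin{proof}
Let $h$ be a bounded complex Lipschitz function of $t$, with local Lipschitz
constant $|h'|$. Integration by parts and \eqref{e:diff} yield
\begin{equation}\label{e:stein}
\bigl|Eh(t)\{(1+\lambda_kt)a_k-t\}\bigr|
\le\lambda_kE\bigl[(|h|+2|h'|)\im a_k\bigr].
\end{equation}
Put $D=|t+u|$, $U=\{D\le u/2\}$, $b=\sum_k\lambda_k^2\im a_k$ and
\[
\Phi=(e^{-D}-e^{-u/2})_+,\qquad \Phi^*=\Phi+e^{-u/2}1_U .
\]
Then $|\Phi'|\le\Phi^*$, and $u/2\le|t|\le3u/2$ on $U$.

First take $h=\Phi\bar t$ in \eqref{e:stein}, multiply by $\lambda_k$, sum over
$k$ and take imaginary parts. Since
\[
\im\Bigl[\bar t\sum_k\lambda_k\{(1+\lambda_kt)a_k-t\}\Bigr]
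=|t|^2(b+1)-n\im t,
\]
we get $(u^2/4)\EE\Phi b\le n\EE\Phi\im t+5u\EE\Phi^*b$. As $u\ge40$, this
implies
\begin{equation}\label{e:f1}
u^2\EE\Phi^*b\le8n\EE\Phi\im t+2u^2e^{-u/2}\EE b1_U .
\end{equation}

Next take $h=\Phi\,\overline{(t+u_k)}/(1+|t+u_k|)^2$ and multiply by
$\lambda_k$. Since
\[
\im\bigl[\lambda_k\overline{(t+u_k)}\{(1+\lambda_kt)a_k-t\}\bigr]
=\lambda_k^2|t+u_k|^2\im a_k-\im t,
\]
we get $E\Phi\im t/(1+|t+u_k|)^2\le C\lambda_k^2E\Phi^*\im a_k$. Summation
over $k$ gives
\begin{equation}\label{e:f2}
V\,\EE[\Phi\im t;\ D\le4\varrho]\le Cu^2\EE\Phi^*b .
\end{equation}

We claim that $u^2\EE b1_U\le CnV$, and we check this term by term. If
$u_k\ge u/4$, use \eqref{e:mass} and $|u-u_k|+16\varrho\le9u_k$. If $u_k<u/4$,
then the $k$th term of $V$ is at least $1/4$, and $U$ implies
$|t_k+u_k|\ge u/8$. On the latter event, \eqref{e:loo} and Lemma~\ref{l:neg}
give $E_k\lambda_k^2\im a_k\le C\im t_k/u^2$, and \eqref{e:mass} applies again.

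Combining the claim with \eqref{e:f1} and \eqref{e:f2}, we obtain for large
$K_1$
\[
\EE[\Phi\im t;\ D\le4\varrho]\le\EE[\Phi\im t;\ D>4\varrho]+Cne^{-u/2}.
\]
For $D>4\varrho$ we have $\Phi\le16\varrho^2e^{-4\varrho}/D^2$. By
\eqref{e:mass} and $u\ge16\varrho$, the right side is therefore at most
$Cn(\varrho/u)^2e^{-4\varrho}$. Finally, $\Phi\ge e^{-3\varrho}/2$ for
$D\le3\varrho$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:del}]
Write $Q_{jk}=E\sum_i\chi_{ij}^2\chi_{ik}^2$. Let $0<\varepsilon\le1$ and
$y>0$. The $\chi_{ij}$ do not change if all eigenvalues are multiplied by a
constant, so we can arrange that $u_j=\varepsilon y/32$. Put
$\varrho=\varepsilon u_j/16=\varepsilon^2y/512$. Suppose that $u_l\le u_j$,
$\chi_{il}^2\ge y$ and $|x-\ell_i|\le1$. Then
$y/2\le\im a_l\le u_l^2/|s_l+u_l|$, so
\begin{equation}\label{e:near}
|s_l+u_l|\le\varrho .
\end{equation}
Moreover, for every $l$,
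\begin{equation}\label{e:count}
\sum_{i:|x-\ell_i|\le1}\chi_{il}^2\le2\im a_l,\qquad
\#\{i:|x-\ell_i|\le1\}\le2\im t .
\end{equation}

Let $\lambda_j<\lambda_k$ and $\varepsilon=1-\lambda_j/\lambda_k$. Then
$u_j-u_k=16\varrho$, so at least one of $|t+u_j|$ and $|t+u_k|$ exceeds
$3\varrho$. We integrate over $x$ and use \eqref{e:near}, \eqref{e:count} and
Lemma~\ref{l:dev}. This gives
\[
E\sum_i(\chi_{ij}^2+\chi_{ik}^2)1\{\min(\chi_{ij}^2,\chi_{ik}^2)\ge y\}
\le Cne^{-c\varepsilon^2y}.
\]
For $\varrho<64$ this bound is trivial. Integration over $y$ yields
\begin{equation}\label{e:off}
Q_{jk}\le Cn\max(\lambda_j,\lambda_k)^2/(\lambda_j-\lambda_k)^2 .
\end{equation}

Suppose next that
\begin{equation}\label{e:V}
\sum_m\frac{\lambda_m^2}{(|\lambda_m-\lambda_j|+\varepsilon\lambda_m)^2}
\ge K_1n .
\end{equation}
The left side is the sum $V$ of Lemma~\ref{l:forb} for $u=u_j$. We use that
lemma where $|t+u_j|\le3\varrho$, and Lemma~\ref{l:dev} elsewhere. We get
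\[
E\#\{i:\chi_{ij}^2\ge y\}\le Cn(y^{-1}+\varepsilon^2)e^{-c\varepsilon^2y},
\]
which is again trivial for $\varrho<64$. Hence \eqref{e:V} implies
$Q_{jj}\le Cn/\varepsilon^2$.

Now let $j,k$ be arbitrary, labeled so that $r=r_j(\nu)\ge r_k(\nu)$. If
$|\lambda_j-\lambda_k|\ge r$, the assertion follows from \eqref{e:off}.
Otherwise let $l\in\{j,k\}$ and $\varepsilon=r/(\lambda_l+r)$. Then
\[
|\lambda_m-\lambda_l|+\varepsilon\lambda_m\le2|\lambda_m-\lambda_j|+3r,
\]
so \eqref{e:V} holds for the index $l$ when $\nu\ge13K_1n$. By the
Cauchy--Schwarz inequality and $|\lambda_j-\lambda_k|<r$,
\[
Q_{jk}\le Cn(1+\lambda_j/r)(1+\lambda_k/r)\le Cn(1+\lambda_j\lambda_k/r^2).
\qedhere
\]
\end{proof}

\section{\bf Proofs of the results of Section~\ref{s:det}}\label{s:p-det}

Let $g$ be the $n\times p$ matrix with columns $g_k$, and let
$\Lambda=\operatorname{diag}(\lambda_k)$. Let $M$ be a matrix of means in the
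basis $(v_j)$ with $M^TM=\Delta$. A set in a subscript selects columns. For a
set $S$ put $a_S=\|M_SM_S^T\|_F$. Then
$\sum_{j\in S,k\in S'}\Delta_{jk}^2\le a_Sa_{S'}$, with equality if $S=S'$.

We use the following standard facts.
\begin{itemize}
\item[(G1)] The Gaussian divergence $\nabla^*$, defined by
$E\la\nabla f,V\ra=Ef\,\nabla^*V$, satisfies
$\|\nabla^*V\|_2^2\le\|V\|_2^2+\|\nabla V\|_2^2$. A vector valued Gaussian
polynomial $u$ of degree $m$ satisfies $\|\nabla u\|_2^2\le m\|u\|_2^2$ and
$\|u\|_4\le3^{m/2}\|u\|_2$. See Nualart (2006), Chapter~1.
\item[(G2)] $\|f-Ef\|_m\le C\|\nabla f\|_m$ for $m=2,4$. See Pisier (1986).
\item[(G3)] If $0\le w_k\le w$, then, by Bernstein's inequality and a net
argument,
\[
P\Bigl\{\Bigl\|\sum_kw_k(g_kg_k^T-I)\Bigr\|>y\Bigr\}
\le2\cdot9^n\exp\Bigl(-c\min\Bigl(\frac{y^2}{\sum w_k^2},\frac yw\Bigr)\Bigr).
\]
\item[(G4)] If $m\le n/2$, the least singular value of a standard normal
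$n\times m$ matrix is below $yn^{1/2}$ with probability at most $(Cy)^{n/2}$.
See Chen and Dongarra (2005).
\end{itemize}

\subsection*{A partition of the spectrum}
Fix $\nu\ge1$. If $p>\nu$, define $\tau>0$ by
\[
\sum_k\min(1,\lambda_k^2/\tau^2)=\nu,
\]
and otherwise put $\tau=0$. Let $H=\{k:\lambda_k>\tau\}$, and let $T$ be its
complement. Then $|H|\le\nu$ and $\sum_{k\in T}\lambda_k^2\le\nu\tau^2$.

Let $c_1\ge8$ be an absolute constant, to be chosen in the next lemma. We split
$H$ into blocks. Among the unassigned indices in $H$ choose $j$ with the
largest $r_j(c_1\nu)$, and set $x_B=\lambda_j$, $r_B=r_j(c_1\nu)$. The block
$B$ consists of all unassigned $k\in H$ with $|\lambda_k-x_B|\le r_B$. Repeat
until $H$ is exhausted. Put
\begin{gather*}
z_B=x_B+\ii r_B,\qquad d_{BB'}=|x_B-x_{B'}|+r_B+r_{B'},\\
\cB_H=\sum_Ba_B^2/r_B^2,\qquad \cB_T=a_T^2/\tau^2,\qquad \cB=\cB_H+\cB_T,
\end{gather*}
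where $\cB_T=0$ if $T$ is empty.

\begin{lemma}\label{l:block}
If $c_1$ is large enough, then
\begin{gather}
x_B^2/(c_1\nu)\le r_B^2\le x_B^2/4,\label{e:b1}\\
cJ(\nu/3)\le\cB\le6J(c_1\nu),\label{e:b2}\\
\tfrac12\|M_H\Lambda_H^{-1}M_H^T\|_F\le\sum_Ba_B/x_B\le\cB_H^{1/2},
\label{e:b3}\\
\sum_{B,B'}\frac{a_Ba_{B'}}{x_Bx_{B'}}\,\frac{x_B^2+x_{B'}^2}{d_{BB'}^2}
\le5\cB_H .\label{e:b4}
\end{gather}
\end{lemma}

\begin{proof}
The lower bound in \eqref{e:b1} comes from the term $k=j$ in \eqref{e:r}. The
upper bound follows from
$\lambda^2/((\lambda-x)^2+x^2/4)\le5\min(1,\lambda^2/x^2)$.

If $T$ is not empty, regard it for the moment as a block with center $0$ and
radius $\tau$. The intervals of length $r_B$ centered at the $x_B$ are
disjoint. Hence
\[
\sum_{B'}r_Br_{B'}/d_{BB'}^2\le\int r_B(|y|+r_B)^{-2}dy=2,
\]
and Schur's test gives, for all real $y_B$,
\begin{equation}\label{e:schur}
\sum_{B,B'}y_By_{B'}/d_{BB'}^2\le2\sum_By_B^2/r_B^2 .
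\end{equation}
Every $j\in B$ satisfies $r_j(c_1\nu)\le r_B\le r_j(\nu/3)$. For $B\subset H$
this follows from the construction and from
$(\lambda-\lambda_j)^2+r_B^2\le3|\lambda-z_B|^2$. For $B=T$ it holds because
$\lambda^2/((\lambda-\lambda_j)^2+\tau^2)$ is within a factor $2$ of
$\min(1,\lambda^2/\tau^2)$. Keeping in $J(c_1\nu)$ only the pairs from the same
block, we get the upper bound in \eqref{e:b2}. Also
$J(\nu/3)\le9\sum a_Ba_{B'}/d_{BB'}^2$, and \eqref{e:schur} gives the lower
bound.

From now on only blocks in $H$ are used. We show that
$\Pi=\sum_Br_B^2/x_B^2\le1$. Let
\[
f_k=\sum_B\frac{r_B^2}{x_B^2}\,\frac{\lambda_k^2}{|\lambda_k-z_B|^2}.
\]
Then $\sum_kf_k=c_1\nu\Pi$. The indices with $\lambda_k\le\tau/2$ contribute at
most $4\nu\Pi$, and there are at most $4\nu$ other indices. Hence
$\sum_kf_k^2\ge c_1^2\nu\Pi^2/16$. For an upper bound we use the identity
\begin{equation}\label{e:pf}
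\frac{\lambda^2(z-w)}{(\lambda-z)(\lambda-w)}
=\frac{z\lambda}{\lambda-z}-\frac{w\lambda}{\lambda-w}
\end{equation}
with $z=z_B$ and $w=\bar z_{B'}$. Together with
$x_B^2+x_{B'}^2\le d_{BB'}^2+2x_Bx_{B'}$ and \eqref{e:schur}, it gives
\[
\sum_kf_k^2\le Cc_1\nu\sum_{B,B'}\frac{r_B^2r_{B'}^2}{x_B^2x_{B'}^2}\,
\frac{x_B^2+x_{B'}^2}{d_{BB'}^2}\le Cc_1\nu(\Pi^2+4\Pi),
\]
where $C$ does not depend on $c_1$. Thus $\Pi\le1$ if $c_1$ is large.

Now \eqref{e:b3} follows from the Cauchy--Schwarz inequality and from
$\lambda_j\ge x_B/2$ for $j\in B$. Inequality \eqref{e:b4} follows from
\eqref{e:b3}, \eqref{e:schur} and the same bound on $x_B^2+x_{B'}^2$.
\end{proof}

\subsection*{The lower bound}
In this part $M$ has $n$ rows and
$G=(g\Lambda^{1/2}+M)(g\Lambda^{1/2}+M)^T$. The columns $M_T$ need not have a
finite Cameron--Martin norm, so there may be no likelihood ratio to average. We
remove these columns by showing that other coordinates can imitate their effect
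on $G$.

\begin{lemma}\label{l:tail}
Let $T_0\subset T$, and let $A$ be a finite set of indices disjoint from $T_0$.
Put $S=\operatorname{diag}(\min(\lambda_k,\tau)^2,\,k\in A)$ and
$\sigma^2=\tr S$. There is an absolute constant $K_2$ such that if
\[
\sigma^2\ge K_2n\tau^2,\qquad
\|M_A\Lambda_A^{-1/2}S^{1/2}\|\le\sigma/100,\qquad
\varepsilon=a_{T_0}/\sigma\le1,
\]
then replacing $M_{T_0}$ by zero changes the law of $G$ by at most
$C\varepsilon^{1/2}$ in total variation.
\end{lemma}

\begin{proof}
Condition on the columns outside $A\cup T_0$. In this proof we write $M$ and
$\Lambda$ for $M_{T_0}$ and $\Lambda_{T_0}$. For $0\le s\le1$ let
\[
\gamma=g_A+M_A\Lambda_A^{-1/2},\qquad Z=g_{T_0}\Lambda^{1/2},\qquad X=Z+sM,
\]
so that $G=\gamma\Lambda_A\gamma^T+XX^T+\text{const}$ interpolates between the
two models. Put
\[
D=S\Lambda_A^{-1},\qquad\Gamma=\gamma S\gamma^T,\qquad\Xi=I-\Gamma/\sigma^2,
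\]
and note that $D^2\le S$.

\emph{Step 1: two contractions.} Let $u$ be an $R^n$--valued polynomial in
$g_A$ of degree at most $2n$. By (G3), for large $K_2$ the $L^4$ norm of
$\|\Xi\|1\{\|\Xi\|>1/16\}$ is at most $3^{-n}/16$. Hence (G1) gives
\begin{equation}\label{e:c1}
\|\Xi u\|_2\le\tfrac18\|u\|_2,\qquad
\|D\gamma^Tu\|_2^2\le Eu^T\Gamma u\le\tfrac98\sigma^2\|u\|_2^2 .
\end{equation}
Let $\nabla_i^*$ be the divergence with respect to the $i$th row of $g_A$.
Define $\cT u\in R^n$ by $(\cT u)_i=\nabla_i^*y$, where
$y=D\gamma^Tu/\sigma^2$. Summing (G1) over the rows, we get
\[
\|\cT u\|_2^2\le n\|y\|_2^2+\|\nabla y\|_2^2\le5n\|u\|_2^2/\sigma^2 .
\]
Thus $\tau\|\cT u\|_2\le\|u\|_2/8$ for large $K_2$. Both $\Xi$ and $\cT$ raise
the degree by at most two. We apply them to matrices column by column.

\emph{Step 2: a recursion.} Let $f$ be a smooth function of $G$ with $|f|\le1$
and a bounded symmetric gradient $f'$. For a matrix $U$ depending on $g_A$,
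define
\[
\cL(U)=2E\la f'(G),UX^T\ra .
\]
This is the expected derivative of $f(G)$ when $X$ moves in the direction $U$.
In particular, $(d/ds)Ef(G)=\cL(M)$.

Moving $g_A$ in the direction $V=XU^T\gamma D/\sigma^2$ changes $G$ at the same
rate as moving $X$ in the direction $U-\Xi U$. Since
$\nabla^*V=\la X,\cT U\ra$, we get $\cL(U-\Xi U)=Ef\la X,\cT U\ra$. Integration
by parts in $Z$ gives $Ef\la Z,\cT U\ra=\cL((\cT U)\Lambda)$. Therefore
\[
\cL(U)=\cL\bigl(\Xi U+(\cT U)\Lambda\bigr)+sEf\la M,\cT U\ra .
\]
Let $U_0=M$ and $U_{k+1}=\Xi U_k+(\cT U_k)\Lambda$. Then $U_k$ is a sum of
$2^k$ terms. Each term is a product of $k$ operators $\Xi$ or $\tau\cT$,
applied to some $M(\Lambda/\tau)^m$. These operators commute with right
multiplication by constant matrices, and
$\|M(\Lambda/\tau)^mM^T\|_F\le a_{T_0}$. So for $k\le n$,
\[
\|U_k\|_2\le4^{-k}\|M\|_F,\qquad\|U_kM^T\|_2\le4^{-k}a_{T_0}.
\]
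Since $\la M,\cT U_k\ra=\nabla^*(MU_k^T\gamma D)/\sigma^2$, (G1) and
\eqref{e:c1} bound its $L^2$ norm by $C(k+1)^{1/2}4^{-k}\varepsilon$. Hence
\[
|\cL(M)|\le C\varepsilon+|\cL(U_n)|.
\]

\emph{Step 3: the remainder.} Let $\Omega=\Gamma^{-1}\gamma D$. Moving $g_A$ in
the direction $XU_n^T\Omega$ has the same effect on $G$ as moving $X$ in the
direction $U_n$. Thus $\cL(U_n)=Ef\,\nabla^*(XU_n^T\Omega)$. We have
$\|\Omega\|^2\le\|\Gamma^{-1}\|$ and
\[
d\Omega=\Gamma^{-1}d\gamma\,D
-\Gamma^{-1}(d\gamma\,S\gamma^T+\gamma S\,d\gamma^T)\Omega,
\]
which gives $\|\nabla\Omega\|_F\le3n^{1/2}\sigma\|\Gamma^{-1}\|$.

The trace of $\Gamma^{-1}$ is the sum of the inverse squared distances of the
rows of $\gamma S^{1/2}$ from the spans of the other rows. Let
$S_1\ge S_2\ge\cdots$ be the diagonal entries of $S$. By Anderson's inequality
and interlacing, each squared distance is stochastically larger than
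$\sum_{k\ge n}S_k\xi_k^2$, with independent standard normal $\xi_k$. The
weights in this sum are at most $\sigma^2/K_2$ and add up to at least
$\sigma^2/2$. So the $L^4$ norm of $\|\Gamma^{-1}\|$ is at most $Cn/\sigma^2$.
These bounds also justify the integration by parts, through the approximation
of $\Gamma^{-1}$ by $(\Gamma+h)^{-1}$, $h\downarrow0$. By (G1) and
$\|M\|_F^2\le n^{1/2}a_{T_0}$,
\[
|\cL(U_n)|\le Cn^23^n\|XU_n^T\|_2/\sigma
\le Cn^3(3/4)^n(\varepsilon+\varepsilon^{1/2})\le C\varepsilon^{1/2}.
\]
It remains to integrate over $s$ and take the supremum over $f$.
\end{proof}

For the columns in $H$ we need a bound on a Haar integral with the correct
leading constant.

\begin{lemma}\label{l:haar}
If $\Psi$ is a Haar orthogonal $n\times n$ matrix and $V$ has rank at most
$n/2$, then
\[
\log Ee^{\tr\Psi V}\le\Bigl(1+\frac2n\Bigr)\frac{\|V\|_F^2}{2n}
+C\frac{\|V^TV\|_F^2}{n^3}.
\]
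\end{lemma}

\begin{proof}
Let $\xi$ be standard normal in $R^m$, $m\ge2$, let $u=\xi/|\xi|$, and let
$Q\ge0$. Jensen's inequality given $u$, and $(E|\xi|)^2\ge m-1$, show that
\begin{equation}\label{e:sph}
Ee^{\beta^Tu-u^TQu}\le Ee^{\beta^T\xi/E|\xi|-\xi^TQ\xi/m}
\le\exp\Bigl(\frac{|\beta|^2}{2(m-1)}-\frac{\tr Q}m+\frac{\tr Q^2}{m^2}\Bigr).
\end{equation}
We may assume that $V=\operatorname{diag}(b_1,\ldots,b_q,0,\ldots,0)$ with
$q\le n/2$. Let $P_k$ be the projection on the orthogonal complement of the
first $k$ columns of $\Psi$, and put
\[
F_k=\sum_{l\le k}b_l\Psi_{ll}+\frac{1+2/n}{2(n-k)}\sum_{l>k}b_l^2(P_k)_{ll}.
\]
Given the first $k-1$ columns, the $k$th column $u$ is uniform on the unit
sphere of a space of dimension $m=n-k+1$, and $P_k=P_{k-1}-uu^T$. For $k\le q$
we have $m/(m-1)\le1+2/n$. Hence \eqref{e:sph} bounds the conditional
expectation of $e^{F_k}$ by $\exp(F_{k-1}+C\sum_lb_l^4/n^4)$. Since
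$F_q=\tr\Psi V$, the lemma follows by induction.
\end{proof}

The next lemma uses random signs and a truncated second moment, as in Ingster
and Suslina (2003). We randomize the signs of both the empirical and the
population eigenfunctions. This is what makes the constants independent of the
rank.

\begin{lemma}\label{l:head}
Let $M_T=0$, and let $M$ have rank at most $n/2$. Put $\Theta=M\Lambda^{-1/2}$
and $\Upsilon=\Theta^T\Theta$. With $Q_{jk}$ as in Appendix~\ref{s:p-del}, let
\[
\varepsilon^2=\frac{\|\Upsilon\|_F^2}n
+\frac1{n^2}\sum_{j,k}\Upsilon_{jk}^2Q_{jk}.
\]
Then replacing $M$ by zero changes the law of $G$ by at most
$C\varepsilon^{1/4}$ in total variation.
\end{lemma}

\begin{proof}
We may assume that $\varepsilon$ is small and positive. Let $\chi=(\chi_{ij})$
be computed from a centered sample. Let $\Psi$ be Haar orthogonal, and let $D$
and $\Sigma$ be diagonal matrices of random signs, all independent. Then
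$g=\Psi D\chi\Sigma$ is standard normal. Since $\chi\Lambda\chi^T$ is diagonal,
the matrix $g\Lambda g^T$ is a function of $(\Psi,\chi)$. The likelihood ratio
of the full data is
\[
L=\exp\bigl(\tr\Psi DV-\tfrac12\tr\Upsilon\bigr),\qquad V=\chi\Sigma\Theta^T.
\]
It suffices to bound $E|E(L|\Psi,\chi)-1|$.

Let $\cG$ be the event, depending on $(\chi,\Sigma)$, that
\[
\Bigl(\frac{\|V\|_F^2}n-\tr\Upsilon\Bigr)^2+\frac{\|V^TV\|_F^2}{n^3}
+\frac1{n^2}\sum_{i,k}(\chi\Sigma\Upsilon)_{ik}^2\chi_{ik}^2\le\varepsilon .
\]
The matrix $V^TV=\Theta g^Tg\Theta^T$ is Wishart, so the first two terms have
expectation at most $C\|\Upsilon\|_F^2/n$. The third has expectation
$n^{-2}\sum\Upsilon_{jk}^2Q_{jk}$. Hence $P(\cG^c)\le C\varepsilon$. A Gaussian
integral and Lemma~\ref{l:haar} give
\[
E\bigl(E(L|\chi,\Sigma)\bigr)^2=Ee^{\tr\Psi\Theta\Theta^T}\le C,
\]
and therefore $EL1_{\cG^c}\le C\varepsilon^{1/2}$.

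Let $\bar L=E(L1_\cG|\Psi,\chi)$, and let primes refer to an independent copy
of $(D,\Sigma)$. We integrate over $\Psi$ with Lemma~\ref{l:haar}, applied to
$DV+D'V'$, whose rank is at most that of $\Theta$. Since
$\tr\Upsilon\le n\varepsilon$, we obtain
\[
E\bar L^2\le e^{C\varepsilon^{1/2}}E1_\cG\exp\Bigl(\frac1n\sum_{i,k}
D_{ii}D'_{ii}\Sigma'_{kk}(\chi\Sigma\Upsilon)_{ik}\chi_{ik}\Bigr).
\]
Given $(\chi,D,\Sigma)$, the exponent is a bilinear form in the signs $D'$ and
$\Sigma'$. On $\cG$ the squares of its coefficients add up to at most
$\varepsilon$. Replacing the signs by standard normal variables increases the
expectation, which is thus at most $(1-\varepsilon)^{-1/2}$. It follows that
$E(\bar L-1)^2\le C\varepsilon^{1/2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:low}]
We may assume that $\bar\mu=0$. Add $N$ independent centered curves to the
sample, so that $n=2N$ and $M$ has rank at most $n/2$. An invariant test is a
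function of $G$. Let $\nu=K_3n$ with a large absolute $K_3$, and let
$\varepsilon^2=J(c_1\nu)/n$. We may assume that $\varepsilon$ is small.

Suppose that $T$ is not empty. The sum of $\min(\lambda_k,\tau)^2$ over the odd
indices is at least $(\nu-1)\tau^2/2$, and the same is true of the even
indices. Choose a finite set $A$ of odd indices with $\sigma^2\ge\nu\tau^2/3$.
By Lemma~\ref{l:block}, $a_T/\sigma\le C\varepsilon$ and
\[
\|M_A\Lambda_A^{-1/2}S^{1/2}\|^2
\le\tau^2\|M_H\Lambda_H^{-1}M_H^T\|_F+\tau a_T\le C\tau^2n^{1/2}\varepsilon .
\]
Lemma~\ref{l:tail} thus removes the even columns of $M_T$ at the cost
$C\varepsilon^{1/2}$. The odd columns are then removed in the same way.

For $j,k\in H$ we have $\Upsilon_{jk}^2=\Delta_{jk}^2/(\lambda_j\lambda_k)$.
Theorem~\ref{t:del} and Lemma~\ref{l:block} give
\[
\frac{\|\Upsilon\|_F^2}n+\frac1{n^2}\sum_{j,k}\Upsilon_{jk}^2Q_{jk}
\le\frac Cn\bigl(\cB_H+J(c_1\nu)\bigr)\le C\varepsilon^2 .
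\]
Lemma~\ref{l:head} completes the proof.
\end{proof}

\subsection*{The upper bound}
Now $M$ is the $q\times p$ mean matrix of $Y$. The $n\ge N/2$ contrasts used to
compute the FPC's form the matrix $X=g\Lambda^{1/2}$, and $G=XX^T$. Let
$\epsilon>0$ be small, depending only on $\alpha$. We use the partition with
$c_1\nu=\epsilon n$. If $K$ is large, then $n$ is large and $\nu\ge1$.

Put $G_S=g_S\Lambda_Sg_S^T$, $\kappa=\sum_{k\in T}\lambda_k$ and, from now on,
$\Gamma=g\Lambda^2g^T$. Let $\omega\ge1$ be the smallest number such that
\[
g_H^Tg_H\ge(n/\omega)I,\qquad\|G_T-\kappa\|\le\omega n\tau,\qquad
\|g_T\Lambda_T\|^2\le\omega n\tau^2 .
\]
By (G3) and (G4), $E\omega^{20}\le C$. Since
$g_H\Lambda_H^2g_H^T\le(\omega/n)G_H^2$, we have
\begin{equation}\label{e:Gam}
\Gamma\le3\omega^3\varpi(G),\qquad\varpi(\ell)=(\ell-\kappa)^2/n+n\tau^2 .
\end{equation}

We use the Marchenko--Pastur map
\[
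\zeta(z)=nz+\sum_k\frac{\lambda_kz}{z-\lambda_k}.
\]
Let $z=x+\ii r$ with $x=x_B$ and $r_B\le r\le x$. Then
$\sum_k\lambda_k^2/|\lambda_k-z|^2\le\epsilon n$, and consequently
\begin{equation}\label{e:zeta}
\frac{x^2}{nr^2}\le\epsilon,\qquad\frac{nr}2\le\eta=\im\zeta(z)\le nr,\qquad
|\zeta(z)-\kappa|\le Cnx .
\end{equation}
For the last bound, write
$\lambda z/(z-\lambda)=\lambda+\lambda^2/(z-\lambda)$ on $T$, and apply the
Cauchy--Schwarz inequality on $H$ and on $T$. It follows that
\begin{equation}\label{e:pi}
\varpi(\ell)\le C\bigl(|\ell-\zeta(z)|^2/n+nx^2\bigr).
\end{equation}
Put
\[
\zeta_B=\zeta(z_B),\qquad\phi_B=\im(G-\zeta_B)^{-1},\qquad F_B=X^T\phi_BX .
\]
Each $F_B$ is a nonnegative function of the empirical covariance operator. The
proof of the next lemma follows the Gaussian method described in Pastur and
Shcherbina (2011).

\begin{lemma}\label{l:loc}
At $\zeta=\zeta_B$ we have $\|t+1/z_B\|_4\le C\epsilon r_B/x_B^2$.
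\end{lemma}

\begin{proof}
For $z$ as above and $\zeta=\zeta(z)$, put $t_0=-1/z$,
$y=\|t-t_0\|_4\,x^2/r$ and $\mathcal A=\|Rg\Lambda\|_F^2$. By
\eqref{e:Gam}--\eqref{e:pi},
\[
\mathcal A\le C\omega^3(1+x^2\im t/r),
\]
so $\|\mathcal A\|_2\le C(1+y)$. Since
$|\nabla t|\le2\mathcal A^{1/2}/\eta$, (G2) gives
$\|t-Et\|_4\le C(1+y)^{1/2}/\eta$.

By \eqref{e:diff},
\[
(1+\lambda_kt_0)Ea_k=Et-\lambda_kEg_k^T(t-t_0+R)Rg_k .
\]
Multiply by $w_k=\lambda_k/(\lambda_k-z)$ and sum over $k$. Using
$\zeta t_0=\sum w_k-n$, we get
\[
n(Et-t_0)=E\sum_kw_k\lambda_kg_k^T(t-t_0+R)Rg_k .
\]
The sum on the right is at most
$(|t-t_0|+1/\eta)(\sum|w_k|^2|g_k|^2)^{1/2}\mathcal A^{1/2}$ in modulus, and
$\sum|w_k|^2\le\epsilon n$. By H\"older's inequality and \eqref{e:zeta},
\[
y\le C(1+y)^{1/2}(\epsilon^{1/2}y+\epsilon).
\]
For small $\epsilon$, therefore, $y\le4$ implies $y\le C\epsilon$. At $r=x$ the
bound $|t|\le n/\eta$ gives $y\le3$. Since $y$ is continuous in $r$, we have
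$y\le C\epsilon$ down to $r=r_B$.
\end{proof}

\begin{lemma}\label{l:sig}
For every block $B$ and every $h\in\ell^2$,
\[
P\{h^TF_Bh\ge cx_B|h_B|^2/r_B\}\ge1-C\epsilon .
\]
\end{lemma}

\begin{proof}
We drop the subscript $B$ from $x,r,z$ and $\zeta$, and assume that $h\ne0$.
Put
\[
\vartheta=\Lambda^{1/2}h,\qquad w=Rg\vartheta,\qquad
w_0^2=\frac1n\sum_j\frac{\vartheta_j^2}{|\lambda_j-z|^2}.
\]
Then $h^TF_Bh=\eta|w|^2$ and $w_0^2\ge x|h_B|^2/(4nr^2)$. It suffices to show
that $P\{|w|<w_0/24\}\le C\epsilon$.

We have $E_j|s_j-t_j|^2\le2\im t_j/\eta$. Together with \eqref{e:loo},
\eqref{e:zeta} and Lemma~\ref{l:loc}, this shows that $|s_j-t_0|\le\im t_0/2$
with probability at least $3/4$. On that event,
$|Rg_j|^2\ge2/(9n|\lambda_j-z|^2)$. By Markov's inequality,
$\sum_j\vartheta_j^2|Rg_j|^2\ge w_0^2/9$ with probability at least $1/2$.
Changing the signs of the $g_j$ does not change $R$. The Paley--Zygmund
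inequality for Rademacher sums therefore gives
\begin{equation}\label{e:PZ}
P\{|w|\ge w_0/6\}\ge3/32 .
\end{equation}

Let $y=\vartheta-\Lambda g^Tw$. Then $dw=R\,dg\,y-Rg\Lambda\,dg^Tw$, so
\[
\bigl|\nabla|w|\bigr|\le|y|/\eta+\|Rg\Lambda\|\,|w| .
\]
By \eqref{e:Gam}--\eqref{e:pi}, $\|Rg\Lambda\|^2\le C\omega^3\epsilon$. From
$y_T=\vartheta_T-\Lambda_Tg_T^Tw$ and $g_Hy_H=(G_T-\zeta)w-g_T\vartheta_T$ we
get
\[
|y|\le C\omega^2\bigl(n^{1/2}x|w|+|\vartheta_T|
+n^{-1/2}|g_T\vartheta_T|\bigr).
\]
Since $|\vartheta_T|^2\le2nx^2w_0^2$, (G2) and \eqref{e:zeta} show that
$\log(|w|+w_0/24)$ has variance at most $C\epsilon$. In view of \eqref{e:PZ},
this proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{t:up}]
We use statistics $\cQ(Y)=\sum_B\tr(W_BYF_BY^T)$, which have the form
\eqref{e:Q}. Put
\begin{gather*}
\mathsf s=\sum_B\tr(W_BMF_BM^T),\qquad
\mathsf v=\Bigl\|\sum_BW_B\otimes\Lambda^{1/2}F_B\Lambda^{1/2}\Bigr\|_F,\\
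\mathsf w=\Bigl\|\sum_BW_BMF_B\Lambda^{1/2}\Bigr\|_F .
\end{gather*}
Given $X$, the difference $\cQ(Y)-\cQ(Y_m)$ has mean $\mathsf s$ and variance
$4\mathsf v^2+4\mathsf w^2$. By \eqref{e:b2}, $\cB\ge cKn$ if $K$ is large. By
Chebyshev's inequality it is thus enough to show that, with probability at
least $1-\alpha/2$,
\begin{equation}\label{e:goal}
\mathsf s>0\quad\text{and}\quad
(\mathsf v^2+\mathsf w^2)/\mathsf s^2\le
C_\alpha\bigl(n/\cB+(n/\cB)^{1/2}\bigr).
\end{equation}
Constants with the subscript $\alpha$ depend only on $\alpha$. The constant
$c_\alpha$ which separates the two cases is chosen in Case~2.

\emph{Case 1: $\cB_H>c_\alpha\cB_T$.} Take $W_B=M_BM_B^T/(x_Br_B)$. If
$\Delta_j$ denotes the $j$th column of $\Delta$, then
\[
\mathsf s=\sum_B\frac1{x_Br_B}\sum_{j\in B}\Delta_j^TF_B\Delta_j .
\]
All terms are nonnegative. Lemma~\ref{l:sig} and Markov's inequality give
$\mathsf s\ge c\cB_H$ with probability at least $1-C\epsilon$. Since the
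quadratic form $\cQ$ is nonnegative, $\mathsf w^2\le\mathsf v\mathsf s$.

Let $\phi=\sum_Ba_B\phi_B/(x_Br_B)$. By \eqref{e:Gam},
\[
\mathsf v^2=\sum_{B,B'}\tr(W_BW_{B'})\tr(\Gamma\phi_B\Gamma\phi_{B'})
\le\tr(\Gamma\phi\Gamma\phi)\le9\omega^6\|\varpi(G)\phi\|_F^2 .
\]
By \eqref{e:pi}, $\varpi(G)\phi_B\le C(r_B+nx_B^2\phi_B)$. Identity
\eqref{e:pf} and the Cauchy--Schwarz inequality give
$|\zeta_B-\bar\zeta_{B'}|\ge(1-\epsilon)n|z_B-\bar z_{B'}|$. Therefore
\[
\phi_B\phi_{B'}\le
\frac{2(\phi_B\im\zeta_{B'}+\phi_{B'}\im\zeta_B)}{|\zeta_B-\bar\zeta_{B'}|^2}
\le C\frac{r_{B'}\phi_B+r_B\phi_{B'}}{nd_{BB'}^2}.
\]
Lemma~\ref{l:loc} gives $E\tr\phi_B\le Cr_B/x_B^2$. By \eqref{e:b3} and
\eqref{e:b4},
\[
E\|\varpi(G)\phi\|_F^2\le Cn\Bigl(\sum_B\frac{a_B}{x_B}\Bigr)^2
+Cn\sum_{B,B'}\frac{a_Ba_{B'}}{x_Bx_{B'}}\,\frac{x_B^2+x_{B'}^2}{d_{BB'}^2}
\le Cn\cB_H .
\]
Now \eqref{e:goal} follows from Markov's inequality.

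\emph{Case 2: $\cB_H\le c_\alpha\cB_T$.} Choose $\omega_0=C_\alpha\ge1$ so that
the event
\[
\omega\le\omega_0,\qquad\|X_T\Delta_{TT}\|_F^2\le\omega_0n\tau a_T^2
\]
has probability at least $1-\alpha/2$. We work on this event. The statistic has
a single term, with
\[
W=M_TM_T^T,\qquad F=\re(I-X^TRX),\qquad\zeta=\kappa+2\ii\omega_0n\tau .
\]
Some empirical FPC's may receive negative weights, as in Aoshima and Yata
(2018) and Wang (2027).

Let $\tilde F=\Lambda^{1/2}F\Lambda^{1/2}=\Lambda-\re(\Lambda g^TRg\Lambda)$.
By \eqref{e:Gam}, $\|\Lambda g^TR\|\le C_\alpha n^{-1/2}$. Hence the $TT$ and
$HT$ blocks of $\tilde F$ have norm at most $C_\alpha\tau$. The same is true of
the $HH$ block, because
\[
g_H\tilde F_{HH}g_H^T=\re(G_H-G_HRG_H)
=\re\bigl\{(G_T-\zeta)-(G_T-\zeta)R(G_T-\zeta)\bigr\}
\]
has norm at most $C_\alpha n\tau$. Moreover, $\tilde F$ differs from
$\Lambda_T$ by an operator of rank at most $2n$. Thus
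$\|\tilde F\|_F\le C_\alpha n^{1/2}\tau$ and
$\mathsf v\le C_\alpha n^{1/2}\tau a_T$.

Write $\Delta_{HT}=\Lambda_H^{1/2}\theta$. By \eqref{e:b3},
\[
\tau\|\theta\|_F^2\le2\tau a_T\cB_H^{1/2}\le2c_\alpha^{1/2}a_T^2 .
\]
Extend $\Delta_{TT}$ by zero rows. Since $\|R\|\le1/(2\omega_0n\tau)$, we have
\[
\tr(\Delta_{TT}^TF\Delta_{TT})\ge a_T^2/2,\qquad
\|\Lambda^{1/2}F\Delta_{TT}\|_F\le C_\alpha\tau^{1/2}a_T .
\]
If $c_\alpha$ is small enough, it follows that
\[
\mathsf s=\tr(\Delta_T^TF\Delta_T)\ge
a_T^2/2-C_\alpha\tau^{1/2}a_T\|\theta\|_F-C_\alpha\tau\|\theta\|_F^2
\ge a_T^2/4,
\]
and $\mathsf w^2\le\|M_T\|^2\|\Lambda^{1/2}F\Delta_T\|_F^2\le
C_\alpha\tau a_T^3$. These bounds give \eqref{e:goal}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{c:cp}]
Here $J=(k^*(N-k^*)/N)^2J_\delta$, so the first claim follows from
Theorem~\ref{t:low}. For the second, apply Theorem~\ref{t:up} to the sample
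formed by the first $\lfloor\theta N\rfloor$ and the last
$\lfloor\theta N\rfloor$ curves.
\end{proof}

\begin{proof}[\bf Verification of Example~\ref{x:1}]
At $r_j=\varepsilon\lambda_j$ with $\varepsilon\le1$, the left side of
\eqref{e:r} is of the order $\varepsilon^{-2}+j/\varepsilon$. For
$\lambda_j\le r_j\le\lambda_1$ it is of the order $r_j^{-1/a}$. Hence, for
$\nu\asymp N$,
\[
r_j\asymp\lambda_j\max(N^{-1/2},j/N)\quad(j\le N),\qquad
r_j\asymp N^{-a}\quad(j>N).
\]
Treat $\{j>N\}$ as one more segment. Within a segment the $r_j$ are comparable
and the eigenvalues vary by $O(r_j)$. The intervals of length $r_j$ centered at
the first eigenvalues of the segments have bounded overlap. The proof of
\eqref{e:b2} thus gives $J(\nu)\asymp\sum_Sa_S^2/r_S^2$, where $r_S$ is any of
the $r_j$, $j\in S$. For the finite segments $Nr_j^2\asymp|S|\lambda_j^2$, and
\eqref{e:seg} follows. For the single change, its right side is of the order
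$N^2\rho^4\sum_{j\le N}j^{2(a-b)}$.
\end{proof}

\section{\bf Proofs of the results of Section~\ref{s:many}}

\begin{proof}[\bf Proof of Theorem~\ref{t:many}]
Let $N_0$ be the infimum in the statement. We have $J(\nu)/N=NJ_0(\nu)$, and
$J_0$ is positive and nondecreasing. If $KN\le N_0/2$, then
$NJ_0(KN)\le NJ_0(N_0/2)\le2N/N_0$. So Theorem~\ref{t:low} gives $N^*\ge cN_0$,
and trivially $N^*\ge k$. If $N/K\ge N_0+k$, then
$NJ_0(N/K)\ge N/(N_0+k)\ge K$ and $q<k\le N/K$. So Theorem~\ref{t:up} gives
$N^*\le C(N_0+k)$.
\end{proof}

\begin{proof}[\bf Verification of Example~\ref{x:2}]
For the Brownian motion, $\lambda_j=(\pi(j-1/2))^{-2}$ and
\[
\la1_{[(s-1/2)/q,\,1]},v_j\ra=(2\lambda_j)^{1/2}e_j(s),\qquad
e_j(s)=\cos\bigl(\pi(j-\tfrac12)(s-\tfrac12)/q\bigr).
\]
The vectors $e_1,\ldots,e_q\in R^q$ are orthogonal and have squared length
$q/2$. Write $j\sim k$ if $j\equiv k$ or $j\equiv1-k$ modulo $2q$. In that case
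$e_j=\pm e_k$. Hence
\[
\Delta_{jk}^2=N^2\rho^4\lambda_j\lambda_k1\{j\sim k\}.
\]
In a segment $S$, the number of pairs $j\sim k$ is of the order $|S|+|S|^2/q$.
The number of segments is of the order $N^{1/2}$. The last term in
\eqref{e:seg} is of the order $N^3\rho^4/q$. Therefore
\[
J(\nu)/N\asymp N^2\rho^4(N^{1/2}+N/q)\qquad\text{for }\nu\asymp N,
\]
and Theorems~\ref{t:low} and~\ref{t:up} give the threshold.
\end{proof}

\end{document}
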